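# Logarithmic Excess Regret in the Active Perception Game

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the active perception game of He, Tao, Spasojevic, Kumar and Chaudhari, a robot plans from erroneous information gains and sees the true gains only along the path it takes. Their bound on the information lost over $T$ episodes is $4L+O(T^{3/4})$, where $L$ is the total error of the best bin-wise correction in hindsight. We give an algorithm with expected regret $L+O(\log T)$. It works against an adaptive environment, accepts an approximate path planner, and needs neither $L$ nor $T$. The coefficient one and the logarithm are both optimal. A second version also lowers the regret of information gain prediction from $O(T^{3/4})$ to the optimal $O(\sqrt T)$, while keeping the active perception regret at $L+O(\log^2T)$. The squared logarithm is necessary for every algorithm whose prediction regret is polynomially smaller than $T$.

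## I. INTRODUCTION

An exploring robot decides where to look by estimating how much each viewpoint would add to its map. The estimates come from the unfinished map itself, so they can be systematically wrong. Overestimates are exposed when the robot visits the viewpoint. Underestimates may never be exposed, because they keep the robot away.

He et al. [1] model this difficulty as a game against Nature. Their robot sorts viewpoints into subgroups, by position on the path and by estimated gain, and learns an additive correction for each subgroup. They prove prediction regret $O(T^{3/4})$. From it they derive active perception regret $4L+O(T^{3/4})$, plus a term for approximate planning [1, Theorems 4.2 and 4.4].

We analyze decisions directly, without passing through prediction error. Our robot scores a viewpoint more optimistically when it is less likely to visit it, and it looks for a distribution over paths that is nearly optimal for its own scores. The regret then splits into binary problems, one for each subgroup and each threshold on the error.

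Suppose that paths have $n$ positions with at most $N$ candidates each, that there are $b$ bins, and that gains lie in $[0,\beta]$. We prove three results.

- With an exact planner, the expected regret against the best path of every episode is at most $\mathbb EL+O(\beta nb\log(2+NT/b))$. With a $\gamma$-approximate planner, the same bound holds against a $\gamma$ fraction of the optimum (Section IV-C).
- One algorithm attains both prediction regret $O(\sqrt T)$ and active perception regret $\mathbb EL+O(\log^2T)$ (Sections IV-B and IV-C).
- The coefficient of $L$ and the rates $\log T$, $\sqrt T$ and $\log^2T$ cannot be improved (Section V).

### A. Related Work

*1) The active perception game:* The benchmark in [1] is a planner that uses the best correction in hindsight. Against that benchmark, exact planning gives coefficient two on $L$ [1, Theorem 4.3]. The revised version [2] competes with the truly best path and states the bound $4L+O(T^{3/4})+(1-\gamma)\mathrm{OPT}$, for planners such as [3]. It also asks whether further assumptions can make the linear term sublinear. We know of no stronger bound for this game. Our upper bounds hold for both benchmarks, and Theorem 5.1 shows that the linear term cannot be removed within the model.

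*2) Misspecified and corrupted bandits:* Foster et al. [4] and Qin and Zhang [5] reduce contextual bandits and semi-bandits to regression. They obtain regret of order $\sqrt T$ plus a misspecification term with a dimension-dependent coefficient. Our planning step follows their approach of maximizing a concave function of the sampling probabilities; [5] also uses Frank–Wolfe steps. Logarithmic bounds for corrupted stochastic bandits [6], [7] rely on fixed means separated by gaps, which this game does not have. In robust pricing, recent bounds are additive in the number of corrupted rounds and a polylogarithm of $T$ [8], [9], for a different loss and feedback.

*3) Techniques:* Our binary problems have the one-sided feedback of apple tasting [10]. Paying for learning with the slack between a decision loss and a surrogate loss is the idea of Gaptron [11]. Our importance weights have the implicit exploration form of [12], and threshold-wise learning appears in [13]. The predictor combines label efficient prediction [14] with quantile sampling against an adaptive stream [15]. The lower bounds adapt the window arguments of [6] and of Auer and Chiang [16], and the hiding of a threshold by repeated subdivision [17]. The new ingredients are the score (3), the update (4), and their analysis in Lemma 6.1.

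## II. PROBLEM FORMULATION

A *candidate* is a possible observation at a given position of a path. As in the analysis of [1], each observation returns one scalar gain.

**Definition 2.1 (Active Perception Game):** In each episode $t=1,\dots,T$:

0) Nature, knowing the entire past, chooses a set $X_t$ of candidates, with at most $N$ at each of $n$ positions. It chooses a nonempty family $\mathcal P_t$ of feasible paths, each a subset of $X_t$ with at most one candidate per position. It also chooses erroneous and true gains $\tilde I_t,I_t:X_t\to[0,\beta]$. Everything except $I_t$ is revealed.
1) The robot reports predictions $\hat I_t:X_t\to\mathbb R$ and draws a path $A_t\in\mathcal P_t$.
2) The robot collects $I_t(A_t)=\sum_{e\in A_t}I_t(e)$ and observes $I_t(e)$ for $e\in A_t$.

If the gain of a viewpoint depends on earlier viewpoints of the path, take the candidates to be path prefixes. Then $N$ counts the prefixes of a given length.

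Divide $[0,\beta]$ into $b$ equal bins. The *subgroup* $g(e)$ of a candidate consists of its position and the bin of $\tilde I_t(e)$. Let $X_{t,g}$ be the candidates of episode $t$ in subgroup $g$, and let $M_{t,g}=\sum_{s\le t}|X_{s,g}|$. A path meets each subgroup at most once.

The *residual* of $e$ is $r_t(e)=I_t(e)-\tilde I_t(e)\in[-\beta,\beta]$. The error of the best correction is

$$L=\sum_gL_g,\qquad L_g=\min_\delta\sum_{t=1}^T\sum_{e\in X_{t,g}}|r_t(e)-\delta|.$$

This is the quantity bounded by $\alpha'$ in [1]. It is random in general, and in $\mathbb EL$ the minimum is inside the expectation.

We have a planner $\pi$ with ratio $\gamma\in(0,1]$. Given weights in $[0,\beta]$ on the candidates, it returns a feasible path with at least $\gamma$ times the maximum weight. The *prediction regret* and *active perception regret* are

$$R=\sum_t\sum_{e\in X_t}|\hat I_t(e)-I_t(e)|-L,\qquad \varrho_\gamma=\gamma\,\mathrm{OPT}-\sum_tI_t(A_t),\tag{1}$$

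where $\mathrm{OPT}=\sum_t\max_{A\in\mathcal P_t}I_t(A)$.

The regret of [2] is $\varrho_1=\varrho_\gamma+(1-\gamma)\mathrm{OPT}$. The regret of [1] is $\bar\varrho=\sum_t[I_t(\bar A_t)-I_t(A_t)]$, where $\bar A_t$ maximizes the optimally corrected gain $\bar I_t$. For every feasible $A$ we have $I_t(A)-I_t(\bar A_t)\le\sum_{e\in A\triangle\bar A_t}|I_t(e)-\bar I_t(e)|$. Therefore

$$\bar\varrho\le\varrho_1\le\bar\varrho+L.\tag{2}$$

Throughout, $C$ is an absolute constant that may change between occurrences, and $\ell=\log(2NT)$. Integrals in $u$ run over $[-\beta,\beta]$ unless limits are shown. The expectation $\mathbb E_t$ is conditional on the past and on all of Nature's choices in episode $t$.

## III. ACTIVE PERCEPTION ALGORITHM

The robot keeps *scores* for planning. If it must also report accurate predictions, it runs a separate predictor that occasionally requests a probe.

### A. Information Gain Scores and Predictions

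Each subgroup stores a positive function $k_{t,g}$ on $[-\beta,\beta]$, starting from $k_{1,g}\equiv1$. A large value at $u$ indicates that residuals in the subgroup seldom exceed $u$.

**Definition 3.1 (Score):** The score of a candidate $e$ that is visited with probability $x$ is

$$\phi_{t,e}(x)=\operatorname{clip}_{[0,\beta]}\left(\tilde I_t(e)-\beta+\int\frac{du}{1+k_{t,g(e)}(u)\,x}\right).\tag{3}$$

**Definition 3.2 (Update):** Let $x_{t,e}$ be the probability that $e\in A_t$ under the robot's distribution in episode $t$. Put $\sigma_{t,e}(u)=1/(1+k_{t,g(e)}(u)x_{t,e})$ and $\eta=10^{-3}$. The update is

$$k_{t+1,g}(u)=k_{t,g}(u)\,\bigl(1+\eta Y_{t,g}(u)\bigr),\tag{4}$$

$$Y_{t,g}(u)=\sum_{e\in X_{t,g}}\sigma_{t,e}(u)\Bigl[x_{t,e}-(3-2x_{t,e})\,\mathbb 1\{e\in A_t,\ r_t(e)>u\}\Bigr].$$

Only observed residuals are used. Since a path meets a subgroup at most once, $Y_{t,g}\in[-3,1]$, and $k_{t,g}$ is a step function with at most $t$ pieces. Since $kx/(1+kx)\le1$,

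$$0<k_{t+1,g}(u)\le1+\eta M_{t,g}.\tag{5}$$

For the predictor only, we assume that $T$ is known and that every candidate comes with a feasible path containing it. To *probe* a candidate is to designate it and follow that path. Put $m_0=10^5nN\ell$, and let $\mathcal G$ be the multiples of $\beta/(NT)$ in $[-\beta,\beta]$.

**Algorithm 1: Predictor for subgroup $g$**

The predictor holds a correction $\theta$ and a probing probability $\xi$. It reports $\hat I_t(e)=\tilde I_t(e)+\theta$. For $u\in\mathcal G$, it maintains the sum $\hat Z(u)$ of $\mathbb 1\{r>u\}/\xi$ over all probes in $g$ so far. Here $r$ is the probed residual and $\xi$ is the probability used for that probe.

1. In phase 0, use $\theta=0$ and $\xi=1/(2nN)$. End the phase after the first episode with $M_{t,g}\ge m_0$.
2. At the start of phase $i\ge1$, let $m_i$ be the number of candidates offered in $g$ so far. Let $J^-$ be the largest grid point with $\hat Z>0.58m_i$, or $-\beta$ if there is none. Let $J^+$ be the smallest grid point with $\hat Z<0.42m_i$. Set
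$$J_i=[J^-,J^+],\qquad\theta=J^-,\qquad \xi=\xi_i=\frac1{nN}\left(\frac{m_0}{2m_i}+\frac{|J_i|}{200\beta}\right).$$
3. After a probe in $g$ with residual $r$, replace $\theta$ by the projection of $\theta-|J_i|\operatorname{sign}(\theta-r)/\sqrt{m_i\xi_i}$ onto $J_i$.
4. End phase $i$ after the first episode with $M_{t,g}\ge1.1m_i$, and return to step 2.

The interval is well defined because $\hat Z$ is nonincreasing and $\hat Z(\beta)=0$. We always have $\xi\le1/(nN)$. Since $m_0\ge100N$, phase 0 contains at most $1.01m_0$ candidates, and phase $i\ge1$ contains at most $0.11m_i$. There are at most $C\ell$ phases.

### B. Informative Path Planning

The scores depend on the visiting probabilities, so the two must be found together. For a path distribution with marginals $x$, write $\phi_t(x)=(\phi_{t,e}(x_e))_e$. Its *planning gap* is

$$\epsilon_t(x)=\gamma\max_{A\in\mathcal P_t}\langle\phi_t(x),\mathbb 1_A\rangle-\langle\phi_t(x),x\rangle.$$

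**Algorithm 2: Planning in episode $t$**

The input is the total probability $\tau_t$ of probing, and the vector $y$ whose entry $y_e$ is the probability of visiting $e$ on a probing path.

1. Let $p$ be a point mass on any feasible path.
2. With $\bar p$ the marginals of $p$, compute
$$x=y+(1-\tau_t)\bar p,\qquad A=\pi(\phi_t(x)),\qquad v=(1-\tau_t)(\mathbb 1_A-\bar p).$$
3. If $\langle\phi_t(x),v\rangle\le\beta/t$, return $p$ and $x_t=x$.
4. Otherwise, mix the point mass on $A$ into $p$ with weight $\omega=1/(4nNt^2)$, and return to step 2.

### C. Combined Algorithm

**Algorithm 3: One episode**

1. *Without probes*, set $\tau_t=0$ and $y=0$. *With probes*, report the predictions of Algorithm 1 and give each candidate the probing probability $\xi$ of its subgroup. These probabilities sum to some $\tau_t\le1$ and determine $y$.
2. Run Algorithm 2.
3. Probe at most one candidate, each with its assigned probability. With the remaining probability $1-\tau_t$, draw the path from $p$.
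4. Apply (4). If probes are in use, update Algorithm 1.

## IV. ANALYSIS

### A. From Planning Gaps to Regret

Let $Z^1_{t,g}(u)$ count the candidates offered in $g$ through episode $t$ whose residual exceeds $u$. Let $Z^0_{t,g}(u)=M_{t,g}-Z^1_{t,g}(u)$. A correction $\delta\in[-\beta,\beta]$ has total error $\int_{-\beta}^\delta Z^0_{T,g}\,du+\int_\delta^\beta Z^1_{T,g}\,du$, and some optimal correction lies in this range. Hence

$$\int\min\{Z^0_{T,g}(u),Z^1_{T,g}(u)\}\,du\le L_g.\tag{6}$$

**Definition 4.1 (Contested Threshold):** A threshold $u$ is *contested* in $g$ at time $t$ if both counts are at least $\frac25M_{t,g}$. Let $M^\circ_g(u)$ be the largest $M_{t,g}$ over the times $0\le t\le T$ at which $u$ is contested.

**Theorem 4.1:** If the scores are updated by (4), then for any rule that selects the path distributions,

$$\mathbb E\varrho_\gamma\le\mathbb EL+C\beta nb\log\left(2+\frac{NT}b\right)+\mathbb E\sum_t\epsilon_t(x_t)-\frac1{125}\,\mathbb E\sum_g\int M^\circ_g(u)\,du.$$

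The proof is in Appendix B.

**Remark 4.1:** The negative term is large when residuals are widely spread. This is also when the predictor needs many probes, and Theorem 4.4 uses the term to pay for them.

### B. Prediction Regret with Bandit Feedback

**Theorem 4.2:** Against every Nature, Algorithm 3 with probes satisfies

$$\mathbb ER\le C\min\left\{\beta nN\sqrt{nbT},\ n\sqrt{\beta Nb\,\ell\;\mathbb EL}\right\}+C\beta n^2Nb\,\ell.$$

The proof is in Appendix B.

**Remark 4.2:** For fixed $n,N,b,\beta$, this is $O(\sqrt T)$, compared with $O(T^{3/4})$ in [1], [2]. It falls to $O(\log T)$ when some correction is exact.

### C. Active Perception Regret

**Theorem 4.3 (Main Theorem):** Against every Nature, Algorithm 3 without probes satisfies, for every $T$,

$$\mathbb E\varrho_\gamma\le\mathbb EL+C\beta nb\log\left(2+\frac{NT}b\right).$$

It calls the planner $O(n^2Nt^3)$ times in episode $t$.

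*Proof:* Lemma 6.2 bounds the number of calls and gives $\sum_t\epsilon_t(x_t)\le\beta(1+\log T)$. Bernoulli's inequality gives $\log T\le b\log(1+T/b)$. Apply Theorem 4.1 and drop its negative term. ∎

**Theorem 4.4 (Joint Guarantee):** Against every Nature, Algorithm 3 with probes satisfies Theorem 4.2 and

$$\mathbb E\varrho_\gamma\le\mathbb EL+C\beta n^2b\log^2(2NT).$$

*Proof:* Lemma 6.2 gives $\epsilon_t(x_t)\le\beta/t+n\beta\tau_t$. Consider the contribution of one subgroup to $n\beta\sum_t\tau_t$. Phase 0 contributes at most $Cn\beta\ell$. Phase $i\ge1$ contributes at most

$$n\beta\cdot0.11m_i\,\xi_i\le Cn\beta\ell+\frac{0.11}{200}\,m_i|J_i|.$$

By Lemma 6.3, the expected total for the subgroup is at most

$$Cn\beta\ell^2+\frac{1.21}{200}\,\mathbb E\int M^\circ_g(u)\,du.$$

Since $1.21/200<1/125$, the negative term of Theorem 4.1 cancels the integral. Sum over the $nb$ subgroups. ∎

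**Remark 4.3:** By (2), adding $(1-\gamma)\,\mathbb E\,\mathrm{OPT}$ to either bound gives a bound on both $\mathbb E\varrho_1$ and $\mathbb E\bar\varrho$.

## V. LOWER BOUNDS

In this section $N,b\ge2$. The robot may know $T$ and has unlimited computation. Nature is *oblivious* if its choices, possibly random, do not depend on the robot's actions. The proofs are in Appendix B.

### A. The Coefficient of $L$

**Theorem 5.1:** Let $0\le c<1$.

(a) If $\mathbb E\varrho_1\le c\,\mathbb EL+B$ against every oblivious Nature, then $B\ge(1-c)^2\beta nT/4$.

(b) If $\mathbb E\bar\varrho\le c\,\mathbb EL+B$ against every oblivious Nature, then, with $K=\min\{N,b\}$,

$$B\ge\left(1-\frac1K-c\right)\beta n\left\lfloor\frac{T-1}2\right\rfloor-\beta n.$$

Thus no absolute coefficient below one allows a sublinear remainder, for either benchmark.

### B. The Logarithmic Terms

**Theorem 5.2:** For every $c\ge0$ there are $c',T_c>0$ with the following property. If $T\ge\max\{T_c,(nb)^4\}$ and $\mathbb E\varrho_1\le c\,\mathbb EL+B$ against every oblivious Nature, then $B\ge c'\beta nb\log T$.

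In this range, Theorem 4.3 is therefore optimal in $\beta$, $n$, $b$ and $T$ whenever $N$ is at most polynomial in $T$.

**Theorem 5.3:** There is an absolute constant $c'>0$ such that the following hold.

(a) Every algorithm has $\mathbb ER\ge c'\beta\sqrt T$ against some oblivious Nature.

(b) Let $0<\varepsilon\le1/2$, let $T$ be large enough in terms of $\varepsilon$, and let $b\le T^{\varepsilon/4}$. If $\mathbb ER\le\beta T^{1-\varepsilon}$ against every adaptive Nature, then on some instance with $L=0$,

$$\mathbb E\varrho_1\ge c'\varepsilon^2\beta nb\log^2T.$$

So the $\log^2T$ in Theorem 4.4 would be needed even for prediction regret $O(T^{3/4})$. By (2), Theorems 5.2 and 5.3 also hold for $\bar\varrho$.

## VI. DISCUSSION

In the worst case, a robot in the active perception game must lose as much information as the error of the best correction. Learning that correction costs a further $\Theta(\log T)$. Also predicting the gains of all candidates at the optimal rate raises the further cost to $\Theta(\log^2T)$.

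These results are theoretical, and we have not run experiments. The absolute constants are large, and the algorithm calls the planner polynomially many times per episode, where [1] calls it once. We do not claim that the dependence on $n$, $N$ and $b$ in Theorems 4.2 and 4.4 is optimal.

## APPENDIX

We use the following standard facts. Martingales start at zero.

- *Ville:* A nonnegative supermartingale with $G_0=1$ satisfies $\Pr(\max_tG_t\ge y)\le1/y$. Hence $\mathbb E\log\max_tG_t\le1$.
- *Doob:* A square-integrable martingale satisfies $\mathbb E\max_{t\le T}S_t^2\le4\,\mathbb ES_T^2$.
- *Freedman* [18]: If a martingale has increments of size at most $c$ and total conditional variance at most $v$, then $\Pr(|S_T|\ge y)\le2\exp(-y^2/(2v+2cy/3))$.
- *Gradient descent* [19]: On an interval $J$, projected descent with step $\alpha$ and gradients $d_t$ satisfies $\sum_td_t(\theta_t-\delta)\le|J|^2/(2\alpha)+\frac\alpha2\sum_td_t^2$ for all $\delta\in J$.
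- *Be the leader* [20]: If $\delta_i$ minimizes $f_0+\dots+f_i$ for each $i$, then $\sum_if_i(\delta_i)\le\min_\delta\sum_if_i(\delta)$.

### A. Lemmas

For the first lemma, fix $g$ and $u$ and omit them from the notation. Each candidate has a label $z=\mathbb 1\{r>u\}$, a visiting probability $x$, and a value $\sigma=1/(1+kx)$, where $k$ is the stored value in its episode. Put $w=1-\sigma=kx\sigma$. Summing over the subgroup's candidates in episodes $1,\dots,t$, define

$$P_t=\sum_{z=0}x\sigma,\qquad Q_t=\sum_{z=1}(1-x)w.$$

These are the costs of scoring too high and too low at this threshold.

**Lemma 6.1:** For any rule that selects the path distributions,

$$\mathbb E\left[P_T+Q_T+\frac{M^\circ}{125}-\min\{Z^0_T,Z^1_T\}\right]\le C\,\mathbb E\log(2+M_T).$$

*Proof:* Define

$$U_t=Z^0_t-P_t,\qquad V_t=Z^1_t-Q_t,\qquad W_t=\sum_{z=1}(1-x)w\sigma.$$

Write $\Delta$ for the increment in episode $t$. From now on, sums over labels run over that episode only. The increments of $P,Q,U,V,W$ are nonnegative and are determined before the path is drawn. Moreover,

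$$\Delta U\ge\sum_{z=0}w,\qquad\Delta V\ge\sum_{z=1}\sigma,\qquad W_t\le\min\{Q_t,V_t\}.\tag{7}$$

All random variables below are bounded for fixed $T$.

*Step 1: Moments of the update.* By definition,

$$\mathbb E_tY_t=\sum_{z=0}x\sigma-2\sum_{z=1}x(1-x)\sigma.$$

Using $x(1-x)\le1/4$, $k_tx\sigma=w$ and (7), we get

$$\mathbb E_tY_t\ge\Delta P-\tfrac12\Delta V,\qquad k_t\,\mathbb E_tY_t\le\Delta U-2\Delta Q.\tag{8}$$

The variable $Y_t$ is a difference of two nonnegative terms, and at most one candidate of the subgroup is visited. Also $\sum x\sigma\le\min\{1,\Delta P+\Delta V\}$, and $x(3-2x)^2\le2$ on $[0,1]$. Hence

$$\mathbb E_tY_t^2\le\Bigl(\sum x\sigma\Bigr)^2+\sum_{z=1}x(3-2x)^2\sigma^2\le\Delta P+3\Delta V.\tag{9}$$

Indicators of disjoint events have nonpositive covariance, so

$$\operatorname{Var}_t(k_tY_t)\le9k_t^2\sum_{z=1}x(1-x)\sigma^2=9k_t\,\Delta W.\tag{10}$$

*Step 2: Scoring too high.* For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. With (8) and (9), this gives

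$$\mathbb E_t\,k_{t+1}^{-1}\le k_t^{-1}\exp\Bigl(-\eta(1-2\eta)\Delta P+\eta(\tfrac12+6\eta)\Delta V\Bigr).$$

Therefore

$$G_t=k_{t+1}^{-1}\exp\Bigl(\eta(1-2\eta)P_t-\eta(\tfrac12+6\eta)V_t\Bigr)$$

is a nonnegative supermartingale with $G_0=1$. Take logarithms, and use (5) and $(\frac12+6\eta)/(1-2\eta)\le\frac35$. For all $t\le T$,

$$P_t\le\tfrac35V_t+D_0,\qquad D_0=\frac{\log(1+\eta M_T)+\log\max_{0\le s\le T}G_s}{\eta(1-2\eta)}.\tag{11}$$

Here $D_0\ge0$, and Ville's inequality gives $\mathbb ED_0\le C\,\mathbb E\log(2+M_T)$.

*Step 3: Scoring too low.* Put

$$h_t=\max_{s\le t}k_s,\qquad \zeta_t=k_t(Y_t-\mathbb E_tY_t),\qquad S_t=\sum_{s\le t}\frac{\zeta_s}{\sqrt{h_s}},\qquad S^*=\max_{t\le T}|S_t|.$$

The process $S_t$ is a martingale. By (10) and Doob's inequality, $\mathbb E(S^*)^2\le36\,\mathbb EW_T$. Since $h_t$ is nondecreasing, summation by parts gives

$$\sum_{s\le t}\zeta_s=\sqrt{h_t}\,S_t-\sum_{s<t}\bigl(\sqrt{h_{s+1}}-\sqrt{h_s}\bigr)S_s\le2\sqrt{h_t}\,S^*.$$

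Let $K_t=1+\eta U_t+6\eta^2(S^*)^2$. Sum the increments of $k$ and apply (8). For $0\le s\le t$,

$$k_{s+1}+2\eta Q_s\le1+\eta U_t+2\eta\sqrt{h_t}\,S^*\le K_t+h_t/6.$$

Maximizing over $s<t$ shows that $h_t\le\frac65K_t$. The case $s=t$ then gives $2\eta Q_t\le\frac65K_t$. Thus, for all $t\le T$,

$$Q_t\le\tfrac35U_t+D_1,\qquad D_1=\frac3{5\eta}+\frac{18}5\eta(S^*)^2,\tag{12}$$

and $\mathbb ED_1\le600+0.13\,\mathbb EW_T$.

*Step 4: Absorbing the fluctuations.* Let $D=D_0+D_1$, $H=\min\{U_T,V_T\}$ and $\Lambda=600+\mathbb ED_0$. By (7) and (12), $W_T\le H+D$. Hence $\mathbb ED\le\Lambda+0.13(\mathbb EH+\mathbb ED)$, which gives

$$\mathbb ED\le1.15\Lambda+0.15\,\mathbb EH.\tag{13}$$

By (11) and (12),

$$P_T+Q_T-\min\{Z^0_T,Z^1_T\}=\max\{Q_T-U_T,\ P_T-V_T\}\le D-\tfrac25H.$$

If the threshold is contested at time $t$, then (11) and $V_t\le Z^1_t$ give

$$U_T\ge Z^0_t-P_t\ge Z^0_t-\tfrac35Z^1_t-D\ge M_t/25-D.$$

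In the same way, (12) gives $V_T\ge M_t/25-D$. Therefore $M^\circ\le25(H+D)$.

The expression in the lemma is thus at most $\frac65D-\frac15H$. By (13), its expectation is at most $1.38\Lambda$. ∎

**Lemma 6.2:** Algorithm 2 stops after at most $8n^2Nt^3$ mixing steps, and $\epsilon_t(x_t)\le\beta/t+n\beta\tau_t$.

*Proof:* Let $F(x)=\sum_e\int_0^{x_e}\phi_{t,e}(q)\,dq$. On marginals of path distributions, $0\le F\le n\beta$. By (5) we have $k_{t,g}\le Nt$, so each score is $2\beta Nt$-Lipschitz. Also $\|v\|_2^2\le2n$. Each mixing step therefore gives

$$F(x+\omega v)-F(x)\ge\frac{\omega\beta}t-2\beta nNt\,\omega^2=\frac\beta{8nNt^3}.$$

This bounds the number of steps. At termination, the planner's guarantee gives

$$\epsilon_t(x)\le\langle\phi_t(x),\mathbb 1_A-x\rangle=\langle\phi_t(x),v+\tau_t\mathbb 1_A-y\rangle\le\beta/t+n\beta\tau_t.$$

∎

**Lemma 6.3:** Fix a subgroup. With probability at least $1-1/(NT)$, every interval $J_i$ contains all medians of the subgroup's residuals from the start of the game to the end of phase $i$. The last phase is cut off at $T$. Moreover,

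$$\mathbb E\sum_{i\ge1}m_i|J_i|\le11\,\mathbb E\int M^\circ(u)\,du+44\beta.$$

*Proof:* Fix $u\in\mathcal G$ and an integer $q\in[m_0,NT]$. Since $M_t$ is known before the draw in episode $t$, the sum

$$\sum_t\mathbb 1\{M_t\le q\}\bigl(\Delta\hat Z_t(u)-\Delta Z^1_t(u)\bigr)$$

is a martingale. In the episodes that it includes, $N\le1/\xi\le c$, where $c=2nNq/m_0$. Its increments therefore have size at most $c$, and its total conditional variance is at most $qc$. By Freedman's inequality, its absolute value exceeds $q/50$ with probability at most

$$2\exp\bigl(-q/(5100c)\bigr)\le2(2NT)^{-9}.$$

There are at most $3(NT)^2$ pairs $(u,q)$. So with probability at least $1-1/(NT)$,

$$|\hat Z_t(u)-Z^1_t(u)|\le M_t/50\quad\text{for all }u\in\mathcal G\text{ and all }t\text{ with }M_t\ge m_0.\tag{14}$$

Assume (14). At the start of phase $i$, at least $0.56m_i$ residuals are at least $J^-$, and at least $0.56m_i$ are at most $J^+$. At the end of the phase there are at most $1.11m_i$ residuals. Both sets are then strict majorities, so every median lies in $J_i$.

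At the start of the phase, each grid point strictly inside $J_i$ has $0.42m_i\le\hat Z\le0.58m_i$, and so is contested by (14). Since $Z^1$ is monotone in $u$, the thresholds contested at that time have measure at least $|J_i|-2\beta/(NT)$.

The numbers $m_i$ grow by a factor of at least $1.1$. Their sum over the phases that start with a given $u$ contested is therefore at most $11M^\circ(u)$. Their total sum is at most $11NT$. Consequently,

$$\sum_{i\ge1}m_i|J_i|\le11\int M^\circ(u)\,du+22\beta.$$

If (14) fails, the left side is still at most $22\beta NT$. This adds at most $22\beta$ to the expectation. ∎

### B. Proof of Theorems

*Proof of Theorem 4.1:* Fix an episode and omit its index. Let $A^*$ maximize the true gain, and write $\phi_e=\phi_e(x_e)$. Then

$$\begin{aligned}\gamma I(A^*)-\sum_ex_eI(e)&\le\epsilon(x)+\sum_e\bigl(\gamma\mathbb 1\{e\in A^*\}-x_e\bigr)\bigl(I(e)-\phi_e\bigr)\\&\le\epsilon(x)+\sum_e\Bigl[(1-x_e)\bigl(I(e)-\phi_e\bigr)_++x_e\bigl(\phi_e-I(e)\bigr)_+\Bigr].\end{aligned}$$

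Since $I(e)\in[0,\beta]$, removing the clipping in (3) cannot decrease either positive part. Without clipping, $I(e)-\phi_e=\int(z_e-\sigma_e)\,du$, where $z_e(u)=\mathbb 1\{r(e)>u\}$. The bracket is therefore at most

$$\int\bigl[z_e(1-x_e)(1-\sigma_e)+(1-z_e)x_e\sigma_e\bigr]\,du.$$

Summing over candidates and episodes yields

$$\mathbb E\varrho_\gamma\le\mathbb E\sum_t\epsilon_t(x_t)+\sum_g\int\mathbb E\bigl[P_{T,g}(u)+Q_{T,g}(u)\bigr]\,du.$$

Apply Lemma 6.1 and (6). Finally, $\sum_gM_{T,g}\le nNT$, so concavity gives $\sum_g\log(2+M_{T,g})\le nb\log(2+NT/b)$. ∎

*Proof of Theorem 4.2:* Fix a subgroup. Let $f_i(\delta)$ be the total error of correction $\delta$ during phase $i$, and let $\hat f_i$ be the predictor's total error in that phase. Then $\hat f_0\le1.01\beta m_0$.

Condition on the history at the start of a phase $i\ge1$. If $|J_i|=0$, then $\hat f_i=\min_{J_i}f_i$. Otherwise, let

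$$d_t=\sum_{e\in X_{t,g}}\operatorname{sign}(\theta_t-r_t(e)).$$

Let $\hat d_t=\operatorname{sign}(\theta_t-r_t(e))/\xi_i$ if a candidate $e\in X_{t,g}$ is probed, and let $\hat d_t=0$ if none is. Then $\mathbb E_t\hat d_t=d_t$, and $\sum_t\mathbb E_t\hat d_t^2\le m_i/\xi_i$ over the phase. By convexity, every $\delta\in J_i$ satisfies

$$\hat f_i-f_i(\delta)\le\sum_t\hat d_t(\theta_t-\delta)+\sum_t(d_t-\hat d_t)(\theta_t-J^-)+|J_i|\,\Bigl|\sum_t(d_t-\hat d_t)\Bigr|.$$

Algorithm 1 performs gradient descent on $\hat d_t$ with step $|J_i|\sqrt{\xi_i/m_i}$. So the first sum, maximized over $\delta$, has expectation at most $|J_i|\sqrt{m_i/\xi_i}$.

Whether an episode belongs to the phase is known before that episode, so the other two sums are martingales. The second term has mean zero. By Cauchy–Schwarz, the third has expectation at most $|J_i|\sqrt{m_i/\xi_i}$.

By Lemma 6.3 and the be-the-leader inequality, $\sum_{i\ge1}\min_{J_i}f_i\le L_g$ with probability at least $1-1/(NT)$. This sum is always at most $2\beta NT$. Now use $\xi_i\ge|J_i|/(200\beta nN)$ and sum over phases and subgroups:

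$$\mathbb ER\le C\beta n^2Nb\,\ell+C\sqrt{\beta nN}\;\mathbb E\sum_g\sum_{i\ge1}\sqrt{m_i|J_i|}.\tag{15}$$

We bound the double sum in two ways. First, $|J_i|\le2\beta$ and the $m_i$ grow geometrically. The double sum is thus at most

$$C\sum_g\sqrt{\beta M_{T,g}}\le C\sqrt{\beta\cdot nb\cdot nNT},$$

which gives the first bound of the theorem.

Second, $M^\circ_g(u)\le\frac52\min\{Z^0_{T,g}(u),Z^1_{T,g}(u)\}$. Lemma 6.3 and (6) then give $\mathbb E\sum_{g,i}m_i|J_i|\le C(\mathbb EL+\beta nb)$. There are at most $Cnb\ell$ terms, so the expected double sum is at most $C\sqrt{nb\ell\,(\mathbb EL+\beta nb)}$. Substituting into (15) gives the second bound. ∎

In the remaining proofs, every choice of one candidate per position is a feasible path, and $\mu_a$ is the midpoint of bin $a$.

*Proof of Theorem 5.1:* (a) Put $q=(1-c)/2$. At each position, offer two candidates with erroneous gains $\mu_1$ and $\mu_2$. The first has true gain $q\beta$. The second independently has true gain $\beta$ with probability $q$, and zero otherwise.

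Every robot collects $q\beta$ per position in expectation, while the better candidate has expected gain $q\beta+q(1-q)\beta$. Also $\mathbb EL\le q\beta nT$. Hence

$$B\ge q(1-q-c)\beta nT=(1-c)^2\beta nT/4.$$

(b) Let $T_0=\lfloor(T-1)/2\rfloor$ and $\nu=1/(4b)$. Independently for each position, draw $a_1,\dots,a_{T_0}$ independently and uniformly from $\{1,\dots,K\}$. Offer candidates $a=1,\dots,K$ with

$$\tilde I_t(a)=\mu_a-\beta\sum_{s=1}^{\min\{t-1,T_0\}}\nu^s\,\mathbb 1\{a=a_s\}.$$

Let $I_t(a)=\beta\,\mathbb 1\{a=a_t\}$ for $t\le T_0$, and let $I_t(a)=0$ afterwards.

Candidate $a$ stays in bin $a$. More than half of its residuals equal $-\tilde I_{T_0+1}(a)$, so this is its unique best correction. For $t\le T_0$, the corrected gain is

$$\bar I_t(a)=\beta\sum_{s=t}^{T_0}\nu^s\,\mathbb 1\{a=a_s\},$$

whose unique maximizer is $a_t$. The robot's information before it acts in episode $t$ is independent of $a_t$. Thus $\mathbb E\bar\varrho=(1-1/K)\beta nT_0$. Finally,

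$$L\le\beta n\Bigl(T_0+\sum_{s\ge1}s\nu^s\Bigr)\le\beta n(T_0+1),$$

and the claim follows. ∎

The last two proofs share a *base instance*. Every position always has a safe candidate, with erroneous gain $\mu_b$ and true gain $\beta/2$. The game starts with $b-1$ blocks of $T'=\lfloor T/(b-1)\rfloor$ episodes. In block $a$, every position also has a test candidate, with erroneous gain $\mu_a$ and true gain zero. On this instance $L=0$, and $\varrho_1$ is $\beta/2$ times the number of visits to test candidates. Times within a block are counted from its start.

*Proof of Theorem 5.2:* If $B\ge\beta\sqrt T$, the claim follows from $nb\le T^{1/4}$. Assume that $B<\beta\sqrt T$, and put $\lambda=\lceil4c\rceil+6$. Consider the disjoint windows $(s,\lambda s]$ with $s=\lambda^i\lceil\sqrt T\rceil$, $i\ge0$ and $\lambda s\le T'$. Since $T'\ge T^{3/4}/2$, each block contains $\Omega(\log T/\log\lambda)$ windows when $T$ is large.

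Fix a position, a block and a window. Suppose that, on the base instance, the robot avoids that test candidate throughout the window with probability at least $1/2$. Modify the instance so that this candidate has gain $\beta$ during the window, and only safe candidates are offered afterwards. The modified instance is oblivious and has $L\le\beta s$.

The two runs agree until the robot visits a modified candidate, so the probability of avoidance is unchanged. Regret is nonnegative in every episode. On the modified instance, therefore,

$$\mathbb E\varrho_1\ge\frac12\cdot\frac\beta2(\lambda-1)s\ge\left(c+\frac54\right)\beta s>cL+B,$$

a contradiction.

On the base instance, every position, block and window thus accounts for at least $1/2$ expected test visits. Hence $B\ge\frac\beta4\,n(b-1)\cdot\Omega(\log T/\log\lambda)$. ∎

*Proof of Theorem 5.3:* (a) Offer one candidate per episode, with constant erroneous gain and with independent true gains uniform on $\{0,\beta\}$. Every predictor has expected total error at least $\beta T/2$. If $Z^0$ and $Z^1$ count the two outcomes, then $L=\beta\min\{Z^0,Z^1\}$. So $\mathbb ER\ge\frac\beta2\,\mathbb E|Z^1-Z^0|=\Omega(\beta\sqrt T)$.

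(b) Use the windows $(s,8s]$ with $s=8^i\lceil T^{1-\varepsilon/2}\rceil$, $i\ge0$ and $8s\le T'$. For large $T$, each block contains $\Omega(\varepsilon\log T)$ of them. Fix a position, a block and a window. Let $\mathcal S$ be the set of times in the window at which the robot visits that test candidate on the base instance, and let $\kappa=\mathbb E|\mathcal S|$. It suffices to show that $\kappa=\Omega(\varepsilon\log T)$, so we may assume $\kappa\le s/2$.

Define an adaptive Nature that follows the base instance with two changes.

- During the window, the chosen test candidate independently has gain $\beta$ with probability $3/4$, and zero otherwise.
- Once the robot observes such a gain $\beta$, or the window ends, all later episodes offer only safe candidates.

Let $Z^1$ and $Z^0$ count the candidates offered in the affected subgroup with gains $\beta$ and zero. Then $L=\beta\min\{Z^0,Z^1\}$.

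Run both games with the same random seed for the robot. Its predictions agree through the last episode in which the modified game offers test candidates. Let $R_{\rm base}$ be its total prediction error on the base instance, which is also its prediction regret there. By the triangle inequality, its total error in the modified game is at least $\beta Z^1-R_{\rm base}$. Hence $R\ge\beta(Z^1-Z^0)_+-R_{\rm base}$. Applying the hypothesis to both games gives

$$\mathbb E(Z^1-Z^0)_+\le2T^{1-\varepsilon}.\tag{16}$$

By Markov's inequality, $|\mathcal S|\le2\kappa\le s$ with probability at least $1/2$. Fix such a seed. With probability $4^{-|\mathcal S|}\ge16^{-\kappa}$, all the gains drawn at times in $\mathcal S$ are zero. The robot then acts as on the base instance, and the whole window is played. Conditional on this event, the mean of $Z^1-Z^0$ is

$$\tfrac12\bigl(7s-|\mathcal S|\bigr)-|\mathcal S|-s\ge s.$$

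Together with (16), this gives $\frac12\,16^{-\kappa}s\le2T^{1-\varepsilon}$. Therefore $16^\kappa\ge T^{\varepsilon/2}/4$, and $\kappa=\Omega(\varepsilon\log T)$ for large $T$. Summing over positions, blocks and windows gives $\mathbb E\varrho_1=\Omega(\varepsilon^2\beta nb\log^2T)$ on the base instance. ∎
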